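# Limits on the number of communities for penalized profile likelihood in stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The corrected Bayesian information criterion (CBIC) of Hu, Qin, Yan and Zhao selects the number $k$ of communities by maximizing the block model likelihood over all labelings and subtracting a penalty. For $n$ nodes, its theory covers $k=o((n/\log n)^{1/2})$. We determine how far this range extends, for models with edge probabilities of order $\rho$, communities of comparable size, separated connection profiles and $k=o(n\rho/\log n)$. With a large enough tuning constant, the CBIC is consistent up to order $(n^2\rho/\log n)^{1/3}$. Beyond that order it fails on planted partitions for every tuning parameter. A lighter penalty reaches order $(n^2\rho)^{1/3}$, and no deterministic penalty goes further over this class of models. At the same order the Wilks theorem ceases to hold, and the maximum likelihood labels break down on planted partitions. When the two edge probabilities satisfy an explicit inequality, we find the exact threshold at which these labels pass from all correct to almost all wrong. Constraining the class sizes moves the limit for exact recovery only to order $(n^3\rho^2/\log n)^{1/4}$.

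**KEY WORDS:** Bartlett correction; consistency; lower bound; profile likelihood; stochastic block model.

## 1. Introduction

Large networks often consist of many small groups. Circles of friends and research teams do not grow in proportion to the networks that contain them. A method for counting communities should therefore be studied when their number increases with the number of nodes.

The standard framework is the stochastic block model (SBM) of Holland et al. (1983). Each node $i\in[n]=\{1,\dots,n\}$ has a label $z^*(i)\in[k]$. The entries $A_{il}$, $i<l$, of the symmetric adjacency matrix are independent Bernoulli variables with means $\theta^*_{z^*(i)z^*(l)}$. Likelihood methods for selecting $k$ include those of Saldaña et al. (2017), Wang and Bickel (2017) and Cerqueira and Leonardi (2020). Recently, Cerqueira et al. (2026) proved strong consistency of a penalized marginal likelihood with all of $[n]$ as candidates, for a fixed true $k$.

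Hu et al. (2020) let the true $k$ diverge. Their CBIC maximizes the likelihood over labels and edge probabilities with $j$ classes, and subtracts

$$\lambda n\log j+\frac{j(j+1)}2\log n. \tag{1.1}$$

They state consistency for $k=o((n/\log n)^{1/2})$ and a Wilks theorem for fixed $k$. Their Lemma 4 asserts that, in a dense network, the true labels maximize the likelihood whenever $k=o(n/\log n)$.

We find the extent of each of these properties. Under the conditions of Section 2, with edge probabilities of order $\rho$, each range below is sufficient and its order cannot be improved.

| Property | Range | Theorems |
|---|---|---|
| The true labels maximize the likelihood | $k^3\lesssim n^2\rho$ | 1, 2 |
| The Wilks theorem holds | $k^3=o(n^2\rho)$ | 3 |
| The CBIC is consistent for some $\lambda$ | $k^3\log n\lesssim n^2\rho$ | 4, 5 |
| Some deterministic penalty is consistent | $k^3\lesssim n^2\rho$ | 4, 6 |
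| The true labels maximize the size-constrained likelihood | $k^4\log n\lesssim n^3\rho^2$ | 7 |

In particular, Lemma 4 of Hu et al. is false beyond order $n^{2/3}$. For planted partitions satisfying an explicit inequality we also obtain sharp constants in the first, third and fourth rows.

The closest earlier result on the unrestricted maximum likelihood labels is due to Choi et al. (2012), who proved that the misclassified fraction vanishes for $k=O(n^{1/2})$. We use their decomposition of the likelihood and their pairing argument. Rohe et al. (2014) reached nearly linear $k$ by forcing the off-diagonal probabilities to be equal, and saw in simulations that the unrestricted estimator does worse. Chen and Xu (2016) and Zhang and Zhou (2016) showed that dense planted partitions can be recovered up to order $n/\log n$. Our lower bounds are thus limits of the method.

The least squares error bound $k^2+n\log k$ of Gao et al. (2015) suggests that $k=o(n^{2/3})$ suffices for approximate recovery, but it yields neither exact recovery nor a lower bound. A resolution limit caused by a penalty, as in Theorem 5, was described for description length criteria by Peixoto (2013). We are not aware of an earlier breakdown threshold in $k$ for the maximum likelihood labels, or of a limit on $k$ that applies to every penalty.

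Section 2 gives the setting and explains the mechanism. Section 3 treats the log-likelihood ratio, Section 4 model selection, and Section 5 constrained class sizes. Section 6 is a discussion, and the Appendix contains the proofs.

## 2. Penalized profile likelihood

We identify a labeling $z$ with the partition it induces. Its nonempty parts are *classes*, and the classes of $z^*$ are *communities*. The node pairs joining two given classes, or lying within one class, form a *cell*. A partition with $j$ classes has $d_j=j(j+1)/2$ cells, some possibly empty. With $f$ the Bernoulli likelihood and $\theta$ ranging over symmetric matrices with entries in $[0,1]$, put

$$M_j=\max_{z\in[j]^n}\sup_\theta\log f(A|\theta,z),\qquad L(z)=\sup_\theta\log\frac{f(A|\theta,z)}{f(A|\theta^*,z^*)},\qquad L_{k,j}=\max_{z\in[j]^n}L(z).$$

Refining a partition cannot decrease $L$, so these maxima are attained with exactly $j$ classes. A *penalty* is any deterministic function $\mathrm{pen}_n:[n]\to\mathbb R\cup\{\infty\}$ that is finite somewhere. The estimator $\hat k$ maximizes $M_j-\mathrm{pen}_n(j)$ over $j\in[n]$.

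Let $s=n/k$, and let $\rho=\rho_n$ satisfy $\rho\equiv1$ or $\rho\to0$. For a constant $\gamma>2$ we use the following conditions.

- **(C1)** Every community has between $s/\gamma$ and $\gamma s$ nodes.
- **(C2)** Any two rows of $\theta^*$ are at Euclidean distance at least $\rho/\gamma$.
- **(C3)** All entries of $\theta^*$ lie in $[\rho/\gamma,(1-1/\gamma)\rho]$.
- **(C4)** $k=o(n\rho/\log n)$, that is, $s\rho/\log n\to\infty$.

Conditions (C1)–(C3) are quantitative forms of (A1)–(A3) in Hu et al., with an upper bound on community sizes added. We do not assume their (A4).

The *planted partition* $\mathrm{PP}(k,p,q)$ has community sizes $\lfloor s\rfloor$ or $\lceil s\rceil$. Its edge probability is $p=\rho\tilde p$ within communities and $q=\rho\tilde q$ between them, for fixed distinct $\tilde p,\tilde q\in(0,1)$. It satisfies (C1)–(C3) for some $\gamma$. With $D(\cdot\|\cdot)$ the Bernoulli Kullback–Leibler divergence, write

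$$D=D(p\|q),\qquad Q=\frac{(p-q)^2}{q(1-q)}.$$

Our sharp constants require $Q\le4D$ or $Q\le2D$ for large $n$. By (7.7) below, $Q\le2D$ holds for every $p$ when $q=1/2$, and also when $p<q\le1/2$ or $p>q\ge1/2$. The inequality $Q\le4D$ holds in addition when $\rho\to0$ and $p/q\le5$.

For $X\sim\mathrm{Bin}(N,q)$, let $\psi_q(N)=\mathbb E[N\,D(X/N\|q)]$. This is the expected gain in log-likelihood from fitting one parameter to a cell of $N$ pairs. Define

$$\beta=\begin{cases}\sup_\nu\sum_{u,v}\nu_u\nu_v\,\psi_q(uv)-\frac12,&\rho\equiv1,\\[3pt] \sup_{\mu>0}\mathbb E[X_\mu\log(X_\mu/\mu)]-\frac12,&\rho\to0,\end{cases}$$

where $\nu$ ranges over finitely supported distributions on the positive integers and $X_\mu$ is Poisson with mean $\mu$. We show in the Appendix that $0<\beta\le1/2$. Numerically, $\beta\approx0.08$ when $\rho\to0$. For $q=1/2$, the inequality $D(\frac12+t\|\frac12)\le4t^2\log2$ gives $\psi_q(N)\le\log2=\psi_q(1)$, so $\beta=\log2-1/2$.

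Here is an informal account of the role of $\beta$. A large cell gains about $1/2$, whereas suitably small cells gain about $1/2+\beta$. A labeling with $k-1$ tiny classes and one huge class therefore gains $\beta k^2/2$ more from noise than the true labeling does. It loses the signal, which is only $Dn^2/(2k)$. The two quantities balance at

$$k_*=(n^2D/\beta)^{1/3}.$$

This is an incidental parameter effect in the sense of Neyman and Scott (1948).

## 3. Asymptotics of the log-likelihood ratio

We abbreviate "with probability tending to one" to w.h.p.

### 3.1 The maximizing labels

**Theorem 1.** *Suppose that (C1)–(C4) hold. There is $c_0=c_0(\gamma)>0$ such that, if $k^3\le c_0n^2\rho$, then w.h.p. $z^*$ is the only partition maximizing $L$ over $[k]^n$.*

For planted partitions the transition is abrupt.

**Theorem 2.** *Suppose that $A\sim\mathrm{PP}(k,p,q)$, (C4) holds, and $(k/k_*)^3\to x\in[0,\infty]$.*

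*(a) If $x>1$, then w.h.p. $z^*$ does not maximize $L$ over $[k]^n$.*

*(b) If $Q\le4D$ and $x<1$, then w.h.p. $z^*$ is the only maximizer.*

*(c) If $Q\le4D$ and $x>1$, then*

$$\frac{L_{k,k}}{k^2}\xrightarrow{p}\frac14+\frac\beta2\Big(1-\frac1x\Big).$$

*Moreover, every maximizer has $k-o_p(k)$ classes of size $o(s)$, and misclassifies $n-o_p(n)$ nodes under every permutation of the labels.*

The order bound that Hu et al. deduce from their Lemma 4 in the dense case survives. Indeed, Theorem 1 and (7.6) below give $L_{k,k}=O_p(k^2)$ under (C1)–(C4).

### 3.2 The Wilks theorem

When $k$ diverges, a $\chi^2_{d_k}$ approximation to $2L_{k,k}$ amounts to a normal limit.

**Theorem 3.** *Suppose that (C1)–(C4) hold and $k\to\infty$. Then $(2L_{k,k}-d_k)/\sqrt{2d_k}\xrightarrow{d}N(0,1)$ if and only if $k^3=o(n^2\rho)$.*

With known labels, this is the type of dimension condition found by Portnoy (1988) and He et al. (2021). What is new is that maximizing over the labels does not shorten the range.

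## 4. Consistency of the CBIC and of other penalties

**Theorem 4.** *Suppose that (C1)–(C4) hold, and let $\mathrm{pen}_n(j)=\lambda n\log j+\tau_nd_j$. There are $C_0,c_1>0$, depending only on $\gamma$, such that $\mathbb P(\hat k=k)\to1$ whenever $\lambda\ge C_0$ is fixed, $\tau_n\ge C_0$ and $\tau_nk^3\le c_1n^2\rho$.*

The CBIC is the case $\tau_n=\log n$. A constant $\tau_n$ extends the range by a factor $(\log n)^{1/3}$. The next result shows that the CBIC really loses this factor. Put

$$k_B=\Big(\frac{n^2D}{2\log n}\Big)^{1/3}.$$

**Theorem 5.** *Suppose that $A\sim\mathrm{PP}(k,p,q)$, (C4) holds, and the penalty is (1.1).*

*(a) If $\liminf k/k_B>1$, then w.h.p. there is no $\lambda\ge0$ for which $\hat k=k$.*

*(b) Let $Q\le2D$, let $\lambda\ge0$ be fixed, and let $(k/k_B)^3\to x\in(0,\infty)$. If $x<1$, then $\mathbb P(\hat k=k)\to1$. If $x>1$, then $\hat k/k\xrightarrow{p}1/x$.*

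Part (a) covers data-driven choices of $\lambda$.

We turn to arbitrary penalties. Say that two sequences of models $\mathbb P$ and $\mathbb P'$, with $k$ and $k'$ communities, *defeat every penalty* if

$$\sup_{\mathrm{pen}_n}\min\{\mathbb P(\hat k=k),\ \mathbb P'(\hat k=k')\}\to0.$$

The penalty may be chosen with full knowledge of both models.

**Theorem 6.** *Fix $\tilde p\ne\tilde q$ and suppose that (C4) holds. Primes on $D,Q,k_*$ refer to a second within-community probability $p'$.*

*(a) There are constants $C_1$ and $\gamma$ with the following property. If $k^3\ge C_1n^2\rho$, there is a model with $k'=k+\lfloor\beta k/2\rfloor$ communities, satisfying (C1)–(C4), which together with $\mathrm{PP}(k,p,q)$ defeats every penalty.*

*(b) Let $Q\le4D$, $Q'\le4D'$ and $D'\le2D$. If the ratios $k/k_*$, $k'/k$ and $k_*'/k'$ have limits greater than one, then $\mathrm{PP}(k,p,q)$ and $\mathrm{PP}(k',p',q)$ defeat every penalty.*

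*(c) Fix $\varepsilon\in(0,1/2)$. Let $\mathrm{pen}_n(j)=d_j/2+\beta k_*j/2$ for $j\le(1-\varepsilon)k_*$, and $\infty$ otherwise. Then $\mathbb P(\hat k=k)\to1$ under $\mathrm{PP}(k,p',q)$ whenever $D'\ge D$, $Q'\le2D'$ and $\varepsilon k_*\le k\le(1-\varepsilon)k_*$.*

In (a) and (b), the log-likelihood ratio $M_{k'}-M_k$ in favor of the larger order is larger when the smaller order is true. No penalty can repair this reversal.

For an example, let $q=1/2$ and suppose that the within-community probability is only known to be at least $p>1/2$. By (c), one penalty works throughout $[\varepsilon k_*,(1-\varepsilon)k_*]$. By (b) with $p'$ close to $p$, none works throughout $[\varepsilon k_*,(1+\varepsilon)k_*]$. The limit is therefore exactly

$$k_*=\Big(\frac{D(p\|1/2)}{\log2-1/2}\Big)^{1/3}n^{2/3}.$$

Yet $k$ remains estimable in such models, as the following standard argument shows (compare Chen and Xu, 2016).

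**Proposition 1.** *Let $A\sim\mathrm{PP}(k,p',q)$ with $p'\ge p>q$, and let (C4) hold. Then w.h.p. $z^*$ is the only maximizer, over all partitions, of $\sum_{i<l:\,z(i)=z(l)}\{A_{il}-(p+q)/2\}$.*

## 5. Extension to constrained class sizes

The maximizers in Theorem 2(c) have tiny classes, so it is natural to forbid these. Doing so helps, but a second obstruction appears.

**Theorem 7.** *There are positive constants $c_2(\gamma)$ and $C_2(\tilde p,\tilde q)$ such that the following hold.*

*(a) Under (C1)–(C4), if $k^4\log n\le c_2n^3\rho^2$, then w.h.p. $z^*$ is the only maximizer of $L$ among partitions with at most $k$ classes, all of size at least $s/\log n$.*

*(b) Under $\mathrm{PP}(k,p,q)$ and (C4), if $k^4\log n\ge C_2n^3\rho^2$, then w.h.p. exchanging the labels of some two nodes in $z^*$ strictly increases $L$.*

In the range of (b), exact recovery by the profile likelihood fails even if the true class sizes are imposed.

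## 6. Discussion

In dense networks, the range of the CBIC extends from $(n/\log n)^{1/2}$ to $(n^2/\log n)^{1/3}$. A different penalty can remove the logarithm and can do no more. The thresholds in our lower bounds lie within (C4) when $n\rho^2/\log^3n\to\infty$. If instead $n\rho^2=O(\log^2n)$, Theorem 4 gives consistency of the CBIC throughout (C4).

Like the theory of Hu et al., our results concern exact maximization. They do not cover spectral plug-in labels, marginal likelihoods, or penalties that depend on the fitted class sizes. We have not determined the sharp constants when the stated inequalities between $Q$ and $D$ fail, nor the sharp constant in Theorem 7.

## 7. Appendix

Throughout, $n$ is large. The positive constants $c,C$ may change from line to line and depend only on the fixed parameters. All $o(\cdot)$ terms are uniform in $z$.

Let $P_{il}=\mathbb EA_{il}$. For a set $I$ of $N_I$ node pairs, let $\bar A_I$ and $\bar P_I$ be the averages over $I$, and put

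$$S_I=N_I(\bar A_I-\bar P_I),\qquad v_I=\bar P_I(1-\bar P_I),\qquad T_I=N_ID(\bar A_I\|\bar P_I),\qquad T_\emptyset=0.$$

Let $T(z)$ be the sum of $T_I$ over the cells of $z$. Let $P^z$ equal $\bar P_I$ on each cell $I$, and let $\Lambda(z)$ be the log-likelihood ratio of $P^z$ to $P$. As in Choi et al. (2012),

$$L(z)=T(z)+\Lambda(z),\qquad \Delta(z):=-\mathbb E\Lambda(z)=\sum_{i<l}D(P_{il}\|P^z_{il})\asymp\rho^{-1}\sum_{i<l}(P_{il}-P_{il}^z)^2. \tag{7.1}$$

Among matrices constant on cells, $P^z$ minimizes the sum of divergences. Also $\Lambda(z^*)=0$. The coefficient of $A_{il}$ in $\Lambda(z)$ has absolute value at most $C|P_{il}-P^z_{il}|/\rho\le C$. Hence $\operatorname{Var}\Lambda(z)\le C\Delta(z)$ and

$$\log\mathbb Ee^{t(\Lambda(z)+\Delta(z))}\le Ct^2\Delta(z),\qquad |t|\le1. \tag{7.2}$$

We use two facts about a sum of $N$ independent Bernoulli variables with average mean $\bar P$. First, the expectation of a convex function of the sum is at most its value under $\mathrm{Bin}(N,\bar P)$ (Hoeffding, 1956). Second, each tail beyond $Na$ has probability at most $e^{-ND(a\|\bar P)}$ (Hoeffding, 1963).

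**Lemma 1.** *Assume (C3).*

*(a) $\mathbb P(T_I>t)\le2e^{-t}$, and $\mathbb ET_I\le\psi_{\bar P_I}(N_I)\le1$.*

*(b) If $q$ lies in the interval of (C3), $v=q(1-q)$ and $N\rho\ge1$, then*

$$\psi_q(N)=\frac12+\frac{1-v}{12Nv}+O((N\rho)^{-3/2}).$$

*(c) If $N_I\rho\ge1$, then $\|T_I-S_I^2/(2N_Iv_I)\|_4\le C(N_I\rho)^{-1/2}$.*

*(d) If $I_0\subset I$, $N_{I_0}\rho\ge1$ and $\eta=1-N_{I_0}/N_I$, then $\|T_I-T_{I_0}\|_4^2\le C\{\eta+(N_{I_0}\rho)^{-1}\}$.*

Part (b) is a uniform version of the classical Bartlett correction (Williams, 1976).

*Proof.* Part (a) follows from the two facts above and $D(q+h\|q)\le h^2/v$. Next,

$$D(q+h\|q)=\frac{h^2}{2v}-\frac{(1-2q)h^3}{6v^2}+\frac{(1-3v)h^4}{12v^3}+O(|h|^5/\rho^4),$$

and the error after the first term is $O(|h|^3/\rho^2)$. For $|h|\le\rho/(2\gamma)$ these statements follow from Taylor's theorem. For larger $|h|$, the left side and every retained term are bounded by a multiple of the stated error.

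Bernstein's inequality gives $\|S_I\|_{12}\le C\{(N_I\rho)^{1/2}+1\}$, which proves (c). For a centered binomial $S$ we have $\mathbb ES^3=Nv(1-2q)$ and $\mathbb ES^4=3N^2v^2+O(Nv)$. Substituting $h=S/N$ proves (b).

For (d), put $X_I=S_I/(2N_Iv_I)^{1/2}$. Since $|\bar P_I-\bar P_{I_0}|\le\eta\rho$, we have $N_{I_0}v_{I_0}/(N_Iv_I)=1+O(\eta)$. Therefore

$$X_I-X_{I_0}=\frac{S_{I\setminus I_0}}{(2N_Iv_I)^{1/2}}+O(\eta)X_{I_0}$$

has $L^8$ norm at most $C\{\eta^{1/2}+(N_I\rho)^{-1/2}\}$. Also $\|X_I+X_{I_0}\|_8\le C$. Now apply Hölder's inequality and (c). ∎

By Chebyshev's inequality, any nonrandom $z$ with $j$ classes satisfies

$$L(z)=\mathbb ET(z)-\Delta(z)+O_p(j+\Delta(z)^{1/2}). \tag{7.3}$$

In particular, $L(z^*)=k^2/4+o_p(k^2)$ when $k\to\infty$.

Next we measure the distance from $z$ to $z^*$, breaking all ties by a fixed rule. A community *dominates* a class if it has the largest intersection with that class. Let $m$ be the number of nodes whose community does not dominate their class. For $z$ with $j$ classes, put

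$$J=\max(j,k),\qquad w=m/s+(j-k)_+,\qquad H=m\log n+n\log(J/k).$$

Then $w\le J$ and $H\le sw\log n$, and $w=0$ only for $z=z^*$.

Match each community that dominates some class with one such class, and call their intersection a *core*. The core, its class and its community are *good* if the core has at least $s/(2\gamma)$ nodes.

**Lemma 2.** *Assume (C1)–(C4).*

*(a) At most $Cw$ classes and at most $Cw$ communities are not good, and $k-j\le Cw$. At most $Csw$ nodes lie outside the good cores. At most $Csw$ classes are not communities.*

*(b) $\Delta(z)\ge cs\rho m$.*

*(c) For some constant $C_3$, $\sum_{z\ne z^*}e^{-C_3H}\to0$, the sum being over all partitions.*

*Proof.* (a) Let $u$ communities be unmatched. All their nodes are counted in $m$, so $k-j\le u\le\gamma m/s$. There are $j-k+u$ unmatched classes. Thus at most $m+\gamma s(j-k+u)\le Csw$ nodes lie outside the cores.

A community that is not good contains at least $s/(2\gamma)$ of these nodes, so there are at most $Cw$ such communities. This also bounds the number of classes that are not good and the number of nodes outside good cores. Finally, a class that is not a community either contains a node outside the good cores, or is a good core whose community contains such a node.

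(b) Within each class, take a maximal family of disjoint pairs of nodes from different communities. The unpaired nodes of a class belong to one community, so there are at least $m/2$ pairs in total. For such a pair $i,i'$ and $l\ne i,i'$, we have $P^z_{il}=P^z_{i'l}$. Hence

$$\sum_{l\ne i,i'}\{(P_{il}-P^z_{il})^2+(P_{i'l}-P^z_{i'l})^2\}\ge\frac12\sum_{l\ne i,i'}(P_{il}-P_{i'l})^2\ge cs\rho^2$$

by (C1) and (C2). Sum over the pairs and use (7.1).

(c) Fix $j$ and $m$. The $m$ nodes and their classes can be chosen in at most $n^{2m}$ ways. Let $j_a$ be the number of classes dominated by community $a$, or $1$ if there are none. Given $(j_a)$, the other nodes can be partitioned in at most $\prod_aj_a^{\gamma s}$ ways. Since $\sum_aj_a=j+u$, the arithmetic–geometric mean inequality gives

$$\prod_aj_a^{2\gamma s}\le\{(j+u)/k\}^{2\gamma n}\le\exp\{2\gamma n\log(J/k)+2\gamma^2m\}.$$

Also, by (C4), $\sum_{(j_a)}\prod_aj_a^{-\gamma s}\le(\sum_{i\ge1}i^{-\gamma s})^k\le2$. Every $z\ne z^*$ has $H\ge\log n$, so at most $e^{CH}$ such partitions have the given $(j,m)$. There are at most $n^2$ pairs $(j,m)$, and (c) follows. ∎

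The main estimate compares $z$ with $z^*$ through their common cores. Its error is proportional to $w$ rather than to the total number of cells.

Let $t$ be nonrandom with $\log n/(s\rho)\le t\le1/8$. Call a class *small* if it has fewer than $1/(t\rho)$ nodes. Let $r$ be the number of small classes, let $y=j-r$, and put

$$B(z)=\sum_{I:\text{ both classes of }I\text{ are small}}(\mathbb ET_I-\tfrac12).$$

A small class has fewer than $s/\log n$ nodes, so it is not good. Thus $r\le Cw$ and $k-y\le Cw$. By Lemma 1(a), $B(z)\le r(r+1)/4\le CJw$.

**Lemma 3.** *Assume (C1)–(C4). With a constant $C$ not depending on $t$, w.h.p. every partition $z$ satisfies*

$$L(z)-L(z^*)\le\tfrac12(d_j-d_k)-(1-Ct)\Delta(z)+B(z)+C(tJw+H/t). \tag{7.4}$$

*Proof.* We first bound the mean. By Lemma 1(b), every cell of $z^*$ has $\mathbb ET_I\ge1/2$. Cells shared by $z$ and $z^*$ cancel. Therefore $\mathbb ET(z)-\mathbb ET(z^*)-(d_j-d_k)/2$ is at most the sum of $\mathbb ET_I-1/2$ over the other cells of $z$. These are of three kinds.

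- Both classes are good. There are at most $CJsw$ such cells, each contributing at most $C/(s^2\rho)$.
- At least one class is not good, and at least one is not small. There are at most $CJw$ such cells. Each has $N_I\rho\ge1/t$ and contributes at most $Ct$.
- Both classes are small. These cells contribute $B(z)$.

The total is at most $B(z)+CtJw$.

For the fluctuations, let $T^0$ be the sum of $T_I$ over the cells formed by the good cores. Write

$$L(z)-L(z^*)=\Lambda(z)+\{T(z)-T^0\}-\{T(z^*)-T^0\}.$$

The first bracket is a sum of independent variables $Y_I$ indexed by the cells of $z$. Here $Y_I=T_I-T_{I_0}$ if both classes are good and $I_0$ is the cell of their cores, and $Y_I=T_I$ otherwise. Lemma 1(a) gives $\mathbb Ee^{|Y_I|/4}\le C$. By $e^x\le1+x+x^2e^{|x|}$ and the Cauchy–Schwarz inequality,

$$\log\mathbb Ee^{\pm t(Y_I-\mathbb EY_I)}\le Ct^2\|Y_I\|_4^2.$$

Cells with a class that is not good contribute at most $CJw$ to $\sum_I\|Y_I\|_4^2$. Let good class $a$ have $e_a$ nodes outside its core. For the cell $I$ of good classes $a,b$, we have $Y_I=0$ if $e_a=e_b=0$. Otherwise Lemma 1(d) and $s\rho\ge1$ give $\|Y_I\|_4^2\le C(e_a+e_b)/s$. Since $\sum_ae_a\le Csw$, we obtain $\sum_I\|Y_I\|_4^2\le CJw$.

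The same argument, with communities in place of classes, applies to the second bracket. Apply Markov's inequality to the exponential of each of the three terms, using (7.2) for the first. Outside an event of probability $3e^{-C_3H}$, the difference $L(z)-L(z^*)$ exceeds its mean by at most $Ct\{\Delta(z)+Jw\}+3C_3H/t$. Lemma 2(c) completes the proof. ∎

Unless stated otherwise, we take $t=\{\log n/(s\rho)\}^{1/2}\to0$. Then $H/t\le ts^2\rho w$, so w.h.p., for all $z$,

$$L(z)-L(z^*)\le\tfrac12(d_j-d_k)-(1-o(1))\Delta(z)+B(z)+o\big((J+s^2\rho)w\big). \tag{7.5}$$

If also $k\to\infty$, then w.h.p., for all $z$ with $j\le k$,

$$L(z)\le j^2/4-(1-o(1))\Delta(z)+B(z)+o(k^2+ns\rho). \tag{7.6}$$

### 7.1 Proof of Theorem 1

In Lemma 3, take a constant $t$ with $Ct\le1/2$. Let $z\ne z^*$ have $j\le k$ classes. Then $m\ge1$ and $w=m/s$, and Lemma 2(b) gives

$$L(z)-L(z^*)\le-cs\rho m+Ckm/s+Cm\log n.$$

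Since $k/s=s\rho\cdot k^3/(n^2\rho)$ and $\log n=o(s\rho)$, the right side is at most $-cs\rho m/2$ if $c_0$ is small. ∎

### 7.2 Proofs for Theorem 2

We need two lemmas on $\mathrm{PP}(k,p,q)$ under (C4). The first bounds the signal lost when only $y$ classes are not small.

**Lemma 4.** *For all $z$,*

$$\Delta(z)\ge\frac{Ds^2}2\{(k-y)_+-o(w)\}\quad\text{if }Q\le2D,$$

$$\Delta(z)\ge\frac{Ds^2}2\Big\{\frac{(k-y)_+^2}{k}-o(w)\Big\}\quad\text{if }Q\le4D.$$

*Proof.* Let $\phi(f)=D(q+f(p-q)\|q)/D$ for $f\in[0,1]$, and let $v(x)=x(1-x)$. Taylor's formula gives

$$\frac{\phi(f)}{f^2}=\frac{(p-q)^2}{D}\int_0^1\frac{(1-u)\,du}{v(q+uf(p-q))}. \tag{7.7}$$

The right side is convex in $f$, because $1/v$ is convex. It equals $Q/(2D)$ at $0$ and $1$ at $1$. Hence $f-\phi(f)\ge f(1-f)$ if $Q\le2D$, and $f-\phi(f)\ge f(1-f)^2$ if $Q\le4D$.

We now add the diagonal entries. Set $P_{ii}=p$. Let $P^z_{ii}$ be the value of $P^z$ within the class of $i$, or $p$ if that class is a singleton. If $i$ lies in a good core, then $D(P_{ii}\|P^z_{ii})=D(P_{il}\|P^z_{il})$ for every other $l$ in that core. By Lemma 2(a), the diagonal terms therefore sum to at most $C\Delta(z)/s+C\rho sw$.

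Let $Z_{il}=\mathbf 1\{z^*(i)=z^*(l)\}$. Let $F$ be obtained by averaging $Z$ over each product $U\times V$ of classes. If this average is $f$, then

$$\min_\theta\sum_{(i,l)\in U\times V}D(P_{il}\|\theta)=|U||V|\,D\,\{f-\phi(f)\}.$$

It follows that

$$(2+C/s)\Delta(z)+C\rho sw\ge D\sum_{i,l}\{F_{il}-\phi(F_{il})\}. \tag{7.8}$$

Delete the rows and columns of the nodes in small classes, of which there are at most $rs/\log n=o(sw)$. What remains of $F$ has rank at most $y$. The singular values of what remains of $Z$ are the remaining community sizes. By the Eckart–Young theorem,

$$\sum_{i,l}F_{il}(1-F_{il})=\|Z-F\|_{\mathrm F}^2\ge s^2\{(k-y)_+-o(w)\}.$$

With (7.8) and $k-y\le Cw$, this proves the first bound. For the second, use

$$\sum F_{il}(1-F_{il})^2\ge\frac{\{\sum F_{il}(1-F_{il})\}^2}{\sum F_{il}},\qquad \sum F_{il}=(1+o(1))ks^2.\qquad∎$$

**Lemma 5.** *We have $0<\beta\le1/2$. If $k\to\infty$, the following hold.*

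*(a) If $k/s\to\infty$, then $B(z)\le\beta r^2/2+o(kr)$ for all $z$ with $O(k)$ classes.*

*(b) For nonrandom $j\in[k,2k]$, $L_{k,j}\ge(\frac14+\frac\beta2)j^2-\frac12Dns-o_p(k^2+ns\rho)$.*

*(c) For nonrandom $j\le k$, $L_{k,j}\ge\frac14j^2-\frac12Ds^2(k-j)-o_p(k^2+ns\rho)$.*

*Proof.* Suppose that $q'\to0$ and $Nq'\to\mu$. If $0<\mu<\infty$, then $\psi_{q'}(N)\to\mathbb E[X_\mu\log(X_\mu/\mu)]$, by Poisson convergence and the uniform integrability in Lemma 1(a). The limit is $0$ if $\mu=0$, and $1/2$ if $\mu=\infty$. Lemma 1(b), with $N$ a square and $N\rho$ near a large constant, now shows that $\beta>0$ in both regimes. Lemma 1(a) gives $\beta\le1/2$.

(a) For distinct classes $U,V$, let $f_{UV}$ be the fraction of pairs in $U\times V$ that lie within a community. For each $U$ we have $\sum_Vf_{UV}\le\lceil s\rceil$. So only $o(kr)$ pairs of small classes have $f_{UV}>(s/k)^{1/2}$. These cells and the $r$ diagonal cells contribute $o(kr)$. In every other cell $\bar P_I=q(1+o(1))$.

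If $\rho\to0$, the limits above give $\mathbb ET_I\le1/2+\beta+o(1)$, which suffices. If $\rho\equiv1$, then $\mathbb ET_I\le\psi_q(|U||V|)+o(1)$, by continuity for bounded $N_I$ and Lemma 1(b) for large $N_I$. Apply the definition of $\beta$ to the empirical distribution of the sizes of the small classes.

(b) Fix $\varepsilon>0$. If $\rho\equiv1$, choose $j-1$ class sizes whose empirical distribution tends to a $\nu$ within $\varepsilon$ of the supremum, all in the support of $\nu$. If $\rho\to0$, give all of them size $\lceil(\mu/q)^{1/2}\rceil$, for a $\mu$ within $\varepsilon$ of the supremum. These sizes are $o(s)$.

Place each class inside a community, with at most two in any community, and put the remaining nodes in one last class. Then $\mathbb ET(z)\ge(1/2+\beta-\varepsilon-o(1))j^2/2$. Comparison with the constant matrix $q$ gives $\Delta(z)\le Dns/2$. Apply (7.3) and let $\varepsilon\to0$.

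(c) Keep $j-1$ communities and merge the rest. Every off-diagonal cell has $\mathbb ET_I\ge1/2$. Fitting the value $q$ in the merged class gives $\Delta(z)\le(k-j+1)D\lceil s\rceil^2/2$. Apply (7.3). ∎

*Proof of Theorem 2.* Theorem 1 covers $x=0$, so let $x>0$. Then $k\ge cs^2\rho$, which implies $k/s\to\infty$ and $ns\rho=O(k^2)$. Also $Ds^2/k=Dns/k^2\to\beta/x$.

(a) Lemma 5(b) gives

$$L_{k,k}\ge k^2\{\tfrac14+\tfrac\beta2(1-1/x)-o_p(1)\}, \tag{7.9}$$

whereas $L(z^*)=k^2/4+o_p(k^2)$.

(b) Let $z\ne z^*$ have $j\le k$. Then $r\le k-y$, and $(k+s^2\rho)w\le C\Delta(z)$ by Lemma 2(b). Lemmas 4 and 5(a) give $B(z)\le(x+o(1))\Delta(z)$. By (7.5),

$$L(z)-L(z^*)\le-(1-x-o(1))\Delta(z)<0.$$

(c) The same lemmas and (7.6) give, w.h.p. for all $z\in[k]^n$,

$$L(z)\le k^2/4+\tfrac\beta2(1-1/x)r^2+o(k^2).$$

Together with (7.9), this identifies the limit and forces $r=k-o_p(k)$ at every maximizer. Under any permutation of the labels, at most $rs/\log n+(k-r)\lceil s\rceil=o_p(n)$ nodes are then correct. ∎

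### 7.3 Proof of Theorem 3

The statistic $2L(z^*)=2T(z^*)$ is a sum of $d_k$ independent variables. By Lemma 1, they have bounded third moments and variances $2+o(1)$, and their means exceed $1$ by amounts of exact order $1/(s^2\rho)$. Lyapunov's theorem gives

$$\frac{2L(z^*)-d_k}{\sqrt{2d_k}}-\delta_n\xrightarrow{d}N(0,1),\qquad 0<\delta_n\asymp\frac{k^3}{n^2\rho}.$$

If $\delta_n\to0$, then $L_{k,k}=L(z^*)$ w.h.p. by Theorem 1. Otherwise $\delta_n\ge c$ along a subsequence, and $L_{k,k}\ge L(z^*)$ excludes a standard normal limit. ∎

### 7.4 Proof of Theorem 4

Take $t$ as in Section 7.1, with $C_0\ge1$ and $c_1\le c_0$. For $j<k$, that section gives $L(z)-L(z^*)\le-cs^2\rho w$. By convexity, $n\log(k/j)\le2s(k-j)\log k$. Since $k-j\le Cw$,

$$\mathrm{pen}_n(k)-\mathrm{pen}_n(j)\le Cw(\lambda s\log n+\tau_nk)\le(Cc_1+o(1))s^2\rho w.$$

For small $c_1$, this excludes $\hat k<k$.

For $j>k$, the inequality $m/s\le k$ gives

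$$Jw\le km/s+2j(j-k)\le km/s+4(d_j-d_k). \tag{7.10}$$

In (7.4), the terms $C(km/s+m\log n)$ are absorbed by $\Delta(z)/2$, as in Section 7.1. Hence

$$L(z)-L(z^*)\le C\{d_j-d_k+n\log(j/k)\}.$$

This is less than $\mathrm{pen}_n(j)-\mathrm{pen}_n(k)$ when $C_0>C$. ∎

### 7.5 Proof of Theorem 5

Let $G_j$ be the value of the CBIC at $j$ minus its value at $k$. Put $x_n=(k/k_B)^3$, so that $Ds^2/2=k\log n/x_n$.

(a) By (7.6), w.h.p. $L_{k,k}\le Ck^2+o(ns\rho)=o(k^2\log n)$. Fix $u\in(0,1)$ and let $j=\lceil uk\rceil$. Lemma 5(c) gives, simultaneously for all $\lambda\ge0$,

$$\frac{G_j}{k^2\log n}\ge(1-u)\Big\{\frac{1+u}2-\frac1{x_n}\Big\}-o_p(1). \tag{7.11}$$

For $u$ close to $1$, the right side is positive w.h.p.

(b) Now $s^2\rho\asymp k\log n$, so $L_{k,k}=L(z^*)$ w.h.p. For $j>k$, (7.5), (7.10) and Lemma 2(b) give $L(z)-L(z^*)\le o((d_j-d_k)\log n)$. Thus $G_j<0$ for all $j>k$.

For $j<k$, (7.5), Lemma 2(b) and Lemma 4 give

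$$L(z)-L(z^*)\le-(1-o(1))\Delta(z)\le-(1-o(1))Ds^2(k-j)/2.$$

Also $\lambda n\log(k/j)=o(s^2\rho(k-j))$. Hence w.h.p., uniformly in $u=j/k<1$,

$$\frac{G_j}{k^2\log n}\le(1-u)\Big\{\frac{1+u}2-\frac1x+o(1)\Big\}.$$

If $x<1$, this is negative. If $x>1$, the limiting function has a unique, positive maximum at $u=1/x$. By (7.11) that value is attained up to $o_p(1)$, so $\hat k/k\to1/x$ in probability. ∎

### 7.6 Proof of Theorem 6

For (a) and (b), it suffices to find numbers $a_n$ such that $M_{k'}-M_k>a_n$ w.h.p. under $\mathbb P$, while $M_{k'}-M_k<a_n$ w.h.p. under $\mathbb P'$. Indeed, an order with infinite penalty is never selected. If $\mathrm{pen}_n(k')-\mathrm{pen}_n(k)\le a_n$, the first event excludes $\hat k=k$. Otherwise the second excludes $\hat k=k'$.

Write $R=M_{k'}-M_k-(k'^2-k^2)/4$.

(a) Under $\mathbb P=\mathrm{PP}(k,p,q)$, (7.6) and Lemma 5(a) give $L_{k,k}\le(1/4+\beta/2)k^2+o_p(k^2)$. By Lemma 5(b),

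$$R\ge\tfrac\beta2(k'^2-k^2)-Cns\rho-o_p(k^2)\ge\tfrac12\beta^2k^2-Cns\rho-o_p(k^2). \tag{7.12}$$

To construct $\mathbb P'$, start with the same partition $z^0$ into $k$ groups. Halve $k'-k$ of the groups, up to rounding, to obtain $k'$ communities. The Hartley matrix

$$W_{ab}=\cos(2\pi ab/k)+\sin(2\pi ab/k),\qquad a,b\in[k],$$

is symmetric, and $W/\sqrt k$ is orthogonal. For a small constant $\delta>0$, set

$$P_{il}=q+\delta\rho\,W_{z^0(i)z^0(l)}+\delta\rho\,\mathbf 1\{i,l\text{ lie in the same community}\}.$$

Conditions (C1), (C3) and (C4) hold. Rows belonging to two halves of a group are at distance $\sqrt2\,\delta\rho$. Other rows are at distance at least $(\sqrt{2k}-\sqrt2)\delta\rho$. So (C2) holds as well.

Work under $\mathbb P'$. The off-diagonal cells of $z^0$ are homogeneous and $\Delta(z^0)\le Cns\rho$. Therefore $L_{k',k}\ge k^2/4-Cns\rho-o_p(k^2)$. By (7.6), w.h.p. every $z$ with $k'$ classes satisfies

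$$L(z)\le k'^2/4+r^2/4-\Delta(z)/2+o(k^2). \tag{7.13}$$

Suppose that $r>\beta k$, so that $y\le(1-\beta/2)k$. Let $V$ equal $P^z-q$ on products of classes that are not small, including the diagonal, and zero elsewhere. Its rank is at most $y$. The $n\times n$ matrix $\widetilde W=(W_{z^0(i)z^0(l)})$ has $k$ singular values of size at least $\lfloor s\rfloor\sqrt k$. Hence

$$\|\delta\rho\widetilde W-V\|_{\mathrm F}^2\ge\delta^2\rho^2(k-y)k\lfloor s\rfloor^2\ge cn^2\rho^2.$$

The entries of $\delta\rho\widetilde W-V$ are $O(\rho)$, and all but $o(n^2)$ of them equal those of $P-P^z$. Thus $\Delta(z)\ge cn^2\rho$. Since $k^2=o(n^2\rho)$, (7.13) shows that such a $z$ has $L(z)<0$ and is not a maximizer.

We may therefore take $r\le\beta k$ in (7.13). This yields, under $\mathbb P'$,

$$R\le\tfrac14\beta^2k^2+Cns\rho+o_p(k^2).$$

As $ns\rho\le k^2/C_1$, this bound is separated from (7.12) when $C_1$ is large.

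(b) Under $\mathrm{PP}(k,p,q)$, Theorem 2(c) and Lemma 5(b) give

$$R\ge\tfrac\beta2(k'^2-k^2)-o_p(k^2).$$

Under $\mathrm{PP}(k',p',q)$, Theorem 2(b) and Lemma 5(c) give

$$R\le\frac{D'n^2}{2k'^2}(k'-k)+o_p(k^2)\le\beta k(k'-k)+o_p(k^2),$$

because $D'n^2\le2\beta k_*^3\le2\beta kk'^2$. The gap between the two bounds is $\beta(k'-k)^2/2\asymp k^2$.

(c) Put $g=\beta k_*/2$, and let $z\ne z^*$ have $j\le(1-\varepsilon)k_*$ classes. The quantities $J$, $s^2\rho$ and $g$ are all of order $k$. Lemma 5(a) gives $B(z)\le(1-\varepsilon)gr+o(kw)$. Since $D's^2/2\ge g/(1-\varepsilon)$, Lemma 4 gives

$$(1-\varepsilon)\Delta(z)\ge g(k-j+r)_+-o(kw).$$

Substituting these bounds in (7.5),

$$\begin{aligned}L(z)-L(z^*)-\mathrm{pen}_n(j)+\mathrm{pen}_n(k)&\le-\Delta(z)+(1-\varepsilon)gr-g(j-k)+o(\Delta(z)+kw)\\&\le-\varepsilon\{\Delta(z)+g(j-k)_+\}+o(\Delta(z)+kw).\end{aligned}$$

By Lemma 2(b), $0<kw\le C\{\Delta(z)+g(j-k)_+\}$. So the last expression is negative. ∎

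### 7.7 Proof of Proposition 1

Call a node *displaced* if its class and its community differ in at least $s/3$ nodes. Two nodes that are not displaced share a class exactly when they share a community. Thus at most $n^{2h}$ partitions have $h$ displaced nodes, and $h\ge1$ unless $z=z^*$.

Such a partition disagrees with $z^*$ on at least $hs/6$ pairs. Each of these pairs contributes to the difference in scores an independent bounded term, with mean at most $-c\rho$ and variance at most $\rho$. Bernstein's inequality bounds the probability of failure by $\sum_{h\ge1}n^{2h}e^{-chs\rho}\to0$. ∎

### 7.8 Proof of Theorem 7

(a) Apply Lemma 3 with $t=K\log n/(s\rho)$, where $K\ge1$ is a constant. No admissible class is small, so $B(z)=0$. For admissible $z\ne z^*$,

$$L(z)-L(z^*)\le s\rho m\Big\{-c+\frac CK+CK\,\frac{k^4\log n}{n^3\rho^2}\Big\}.$$

Choose $K$ large and then $c_2$ small.

(b) The assumption says that $k\log n\ge C_2s(s\rho)^2$. With (C4), it implies $k\ge s$, so $\log k\ge\frac12\log n$.

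At least $k/2$ communities have a common size $s_0$. Form $\lfloor k/4\rfloor$ disjoint pairs of them. For the $h$th pair, fix one node in each of its two communities, and let $z^h$ exchange these two nodes.

For a community $a$ outside this pair, let $Y_{ha}$ be the resulting change in the sum of $T_I$ over the two cells joining $a$ to the pair. All node pairs in these cells have edge probability $q$, and the cell sizes do not change. So $\mathbb EY_{ha}=0$, and

$$L(z^h)-L(z^*)=\sum_aY_{ha}+R_h,$$

where $R_h$ depends only on edges within the union of the pair. It consists of $\Lambda(z^h)$ and the changes in three terms $T_I$. Since $\Delta(z^h)\le Cs\rho$, we have $\mathbb P(R_h<-C's\rho)\to0$ for a constant $C'$, uniformly in $h$.

Let $n_a$ be the size of $a$. Let $\xi,\xi'$ be the centered numbers of edges from $a$ to the two exchanged nodes. Let $U,U'$ be the corresponding counts for the remainders of the two communities. These four variables are independent, and Lemma 1(c) gives

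$$\Big\|Y_{ha}-\frac{(U-U')(\xi'-\xi)}{s_0n_aq(1-q)}\Big\|_4\le C(s^2\rho)^{-1/2}=o(s^{-1/2}).$$

The fraction has variance $4(s_0-1)/s_0^2$. Hence $\operatorname{Var}Y_{ha}\asymp1/s$ and $\|Y_{ha}\|_4\le Cs^{-1/2}$.

Let $V_h$ be the sum of $Y_{ha}$ over the unpaired communities, of which there are at least $k/2$. The variables $V_h$ are independent, with variances $\sigma_h^2\asymp k/s$. By the Berry–Esseen theorem, the distribution function of $V_h/\sigma_h$ is within $O(k^{-1/2})$ of the standard normal one. Therefore

$$\mathbb P\big(V_h\ge\sigma_h\sqrt{(\log k)/2}\big)\ge k^{-1/3},$$

and w.h.p. $\max_hV_h\ge c(k\log n/s)^{1/2}$.

The maximizing index $\hat h$ depends only on edges with an endpoint in an unpaired community. The terms $R_h$ and the remaining $Y_{ha}$ depend only on the other edges. Conditioning on $\hat h$, we obtain $R_{\hat h}\ge-C's\rho$ w.h.p., and the remaining $Y_{\hat ha}$ sum to $O_p((k/s)^{1/2})$. Thus w.h.p.

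$$L(z^{\hat h})-L(z^*)\ge\tfrac c2(k\log n/s)^{1/2}-C's\rho,$$

which is positive when $C_2$ is large. ∎

## References

Cerqueira, A. and Leonardi, F. (2020). Estimation of the number of communities in the stochastic block model. *IEEE Trans. Inform. Theory* 66, 6403–6412.

Cerqueira, A., Leonardi, F. and Matias, C. (2026). Sharp penalization for stochastic block model order estimation. arXiv:2612.10641.

Chen, Y. and Xu, J. (2016). Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *J. Mach. Learn. Res.* 17(27), 1–57.

Choi, D. S., Wolfe, P. J. and Airoldi, E. M. (2012). Stochastic blockmodels with a growing number of classes. *Biometrika* 99, 273–284.

Gao, C., Lu, Y. and Zhou, H. H. (2015). Rate-optimal graphon estimation. *Ann. Statist.* 43, 2624–2652.

He, Y., Meng, B., Zeng, Z. and Xu, G. (2021). On the phase transition of Wilks' phenomenon. *Biometrika* 108, 741–748.

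Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 27, 713–721.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Holland, P. W., Laskey, K. B. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. *Social Networks* 5, 109–137.

Hu, J., Qin, H., Yan, T. and Zhao, Y. (2020). Corrected Bayesian information criterion for stochastic block models. *J. Amer. Statist. Assoc.* 115, 1771–1783. Numbering follows arXiv:1611.01238.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Peixoto, T. P. (2013). Parsimonious module inference in large networks. *Phys. Rev. Lett.* 110, 148701.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16, 356–366.

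Rohe, K., Qin, T. and Fan, H. (2014). The highest dimensional stochastic blockmodel with a regularized estimator. *Statist. Sinica* 24, 1771–1786.

Saldaña, D. F., Yu, Y. and Feng, Y. (2017). How many communities are there? *J. Comput. Graph. Statist.* 26, 171–181.

Wang, Y. X. R. and Bickel, P. J. (2017). Likelihood-based model selection for stochastic block models. *Ann. Statist.* 45, 500–528.

Williams, D. A. (1976). Improved likelihood ratio tests for complete contingency tables. *Biometrika* 63, 33–37.

Zhang, A. Y. and Zhou, H. H. (2016). Minimax rates of community detection in stochastic block models. *Ann. Statist.* 44, 2252–2280.
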